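# How many cross-view links does a shared feature space need? Minimax rates for multi-view graph embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Links within a view are often plentiful, whereas links across views are scarce. We determine how far the former can replace the latter in the Poisson model of Probabilistic Multi-view Graph Embedding (PMvGE). We assume that the similarity is a bounded inner product in one shared space, of any dimension, and that the sparsity parameters are known.

First, suppose that all similarities are known except the one between two given views. For every such instance, the minimax squared error from $m$ cross-view links is an explicit function of two eigenvalue sequences. This holds up to constant factors and an additive $O(\log n/n)$, where $n$ is the number of nodes in the smaller view. The function is $O(m^{-1/3})$ whatever the dimension and smoothness of the data, and the exponent $1/3$ is sharp.

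Second, for Hölder similarities that must be learned entirely from links, we find the minimax rate up to logarithmic factors for every allocation of nodes and links. The rate has a threshold. For $s$-smooth similarities on $p$-dimensional views with $p>2s$, error $\varepsilon$ requires more than $\varepsilon^{-2-p/s}$ cross-view links until the within-view links number about $\varepsilon^{-4-p/s}$. From that point on, fewer than $\varepsilon^{-6}$ suffice.

## 1 Introduction

Images, tags and user profiles are different **views** of data. Multi-view feature learning maps them to **feature vectors** in one shared space, where inner products represent associations. PMvGE (Okuno et al., 2018) gives this procedure a likelihood for many-to-many links, extending Cross-Domain Matching Correlation Analysis (Shimodaira, 2016). It allows links both within and across views, with a separate sparsity parameter for each pair of views.

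Okuno et al. (2018) proved that inner products of neural networks approximate every continuous positive-definite (PD) similarity. This shows that a shared space is expressive. It does not say what is gained statistically by sharing it. One hopes that image–image and text–text links reduce the number of image–text links required. The same hope underlies the alignment of pre-trained encoders with few pairs (Zhai et al., 2022; Norelli et al., 2023).

There are two obstacles. Even exact within-view similarities leave an infinite-dimensional operator undetermined. Moreover, a feature can be nearly invisible inside its own view and still matter when it meets a strong feature of the other view. We quantify both obstacles.

1. For **every** instance in which the other similarities are known, we determine the cross-view minimax risk up to constants and a node-sampling term (Theorem 5.1). Linear PMvGE with an explicit spectral mask attains it.
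2. We deduce the sharp **dimension-free rate** $m^{-1/3}$, the rates for power-law spectra, and a guarantee for inexact pre-trained encoders (Corollary 5.2 and Theorem 5.3).
3. For Hölder similarities, we determine the minimax rate up to logarithms for **all link budgets** (Theorem 5.4). This locates the threshold in Table 1.

**Table 1.** The exponent $\gamma$ for which $\varepsilon^{-\gamma}$ cross-view links give $L^2$ error $\varepsilon$, with enough nodes and $p>2s$. (SS): a shared space is assumed. (Sm): smoothness $s$ is assumed.

| (SS) | (Sm) | Within-view information | $\gamma$ | $p=20,\ s=2$ |
|---|---|---|---|---|
| | ✓ | exact | $\ge 2+2p/s$ | $\ge 22$ |
| ✓ | ✓ | $\varepsilon^{-\omega}$ links, $\omega<4+p/s$ | between $2+p/s$ and $3+p/s$ | 12 to 12.9 |
| ✓ | ✓ | $\varepsilon^{-\omega}$ links, $\omega\ge 4+p/s$ | $2+4p/(p+2s)$ | 5.3 |
| ✓ | | exact | $6$ | 6 |

## 2 Related works

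**Representation power:** Okuno et al. (2019) extend the approximation theorem to conditionally PD similarities and give approximation rates. Stuart and Wolf (2026) study the expressivity of multimodal contrastive models in the population limit. These results do not count links.

**Cross-modal learning:** Nakada et al. (2023) analyze linear contrastive learning with unpaired data, and Oko et al. (2025) give guarantees for contrastive pre-training. Sun et al. (2026) predict the number of pairs needed from the detection threshold of sample canonical correlations. Ben-Ari et al. (2026) and Schnaus et al. (2026) study alignment without pairs. Our results allow infinite rank and do not require the two views to have the same geometry. We know of no earlier matching bounds for the value of within-view links.

**Kernel estimation:** Minimax rates have been studied for dyadic regression (Graham et al., 2021), smooth low-rank kernels on a known graph (Koltchinskii and Rangel, 2013), and covariance functions (Yan and Yao, 2026). We estimate one block of a PD kernel whose blocks are observed at different precisions.

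**Borrowed ideas:** The description of PD completions by contractions is known (Baker, 1973; Waghmare and Panaretos, 2022). Functional maps also represent a correspondence in two eigenbases (Ovsjanikov et al., 2012), and non-rectangular spectral cut-offs appear in operator learning (Jin et al., 2023). We use the bias–variance balance for ellipsoids (Pinsker, 1980), nuclear-norm duality (Koltchinskii et al., 2011), and Assouad's method (Tsybakov, 2009).

## 3 Model and risk

### 3.1 Preliminaries

View $d\in\{1,\dots,D\}$ has $n_d\ge2$ nodes. Their data vectors are drawn independently from a distribution $\pi_d$ on a measurable space $\mathcal X_d$. Fix $L\ge1$. A function $G$ on pairs of data vectors is a **shared-space similarity** if its blocks have the form

$$G_{de}(x,x')=\langle f_d(x),f_e(x')\rangle,\qquad \|f_d(x)\|^2\le L,$$

for measurable maps $f_d$ into one separable Hilbert space. By Mercer's theorem, this covers, for a suitable $L$, every similarity in the approximation theorem of Okuno et al. (2018).

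### 3.2 Probabilistic model

Let $d_i$ be the view of node $i$. Given the data vectors, we observe the link weights

$$w_{ii'}\overset{\text{indep.}}{\sim}\mathrm{Po}\big(\alpha^{(d_i,d_{i'})}\exp G(x_i,x_{i'})\big),\qquad i<i'. \tag{1}$$

The parameters $\alpha^{(d,e)}\ge0$ are known. The **link budget** $m_{de}:=\alpha^{(d,e)}n_dn_e$ is the expected number of links between views $d$ and $e$, up to a factor depending on $L$. A missing view pair has $m_{de}=0$, and we read $1/0$ as $\infty$.

The target is $G_{12}$. We write $\alpha=\alpha^{(1,2)}$, $m=m_{12}$ and $n=\min(n_1,n_2)$. The minimax risk over a class $\mathcal C$, evaluated on new data vectors, is

$$\mathcal R(\mathcal C):=\inf_{\hat G}\sup_{G\in\mathcal C}E\|\hat G-G_{12}\|^2_{L^2(\pi_1\otimes\pi_2)}.$$

### 3.3 The other view pairs leave one contraction unknown

Let $\mathcal C(G)$ be the set of shared-space similarities that agree with $G$ on every view pair except $\{1,2\}$. Let $P$ project onto the closed span of the feature vectors of views $3,\dots,D$, so that $P=0$ if $D=2$. Put

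$$G^0(x,x')=\langle Pf_1(x),Pf_2(x')\rangle,\qquad h_d=(I-P)f_d\quad(d=1,2).$$

**Lemma 3.1.** *The $(1,2)$ blocks of the members of $\mathcal C(G)$ are exactly the functions*

$$G_R(x,x'):=G^0(x,x')+\langle h_1(x),Rh_2(x')\rangle,\qquad\|R\|_{\rm op}\le1.$$

A proof of this known fact is in Supplement A.

## 4 Estimation

### 4.1 Likelihood

Let $\varphi$ equal $\exp$ on $[-L,L]$, continued by its second-order Taylor polynomials at $\pm L$. We use

$$\ell(g):=\sum_{d_i=1,\ d_{i'}=2}\big\{w_{ii'}\,g(x_i,x_{i'})-\alpha\,\varphi(g(x_i,x_{i'}))\big\}.$$

For $|g|\le L$, this is the cross-view log-likelihood of PMvGE up to an additive constant. We write $\|g\|_n^2$ for the average of $g^2$ over the $n_1n_2$ cross-view node pairs.

### 4.2 Masked alignment

The inputs are $G^0,h_1,h_2$.

1. Compute the eigenpairs $(\hat\lambda_k,\hat u_k)$ of $\hat\Sigma_1$ and $(\hat\nu_l,\hat v_l)$ of $\hat\Sigma_2$ in decreasing order, where $\hat\Sigma_d=n_d^{-1}\sum_{d_i=d}h_d(x_i)h_d(x_i)^*$.
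2. Form the mask
$$\mathcal S=\{(k,l):m\,\hat\lambda_k\hat\nu_l\ge\max(k,l)\}.$$
3. Let $\hat g$ maximize $\ell$ over the functions $G^0+\sum_{(k,l)\in\mathcal S}c_{kl}\langle h_1(x),\hat u_k\rangle\langle h_2(x'),\hat v_l\rangle$.
4. Output a $G_{\hat R}$ with $\|\hat R\|_{\rm op}\le1$ that is nearest to $\hat g$ in $\|\cdot\|_n$.

Steps 3 and 4 are finite-dimensional convex programs. The procedure does not use $\pi_1$ or $\pi_2$.

### 4.3 Multiscale pruning

When no similarity is known, we start from piecewise-polynomial features at dyadic scales. For each pair of scales, the within-view links are used to discard weak directions, provided that they are accurate enough at that scale. We then maximize $\ell$ over norm-constrained bilinear forms in the remaining features. Supplement D gives the full definition.

## 5 Within-view links reduce the number of cross-view links required

### 5.1 Two spectra determine the risk of alignment

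Let $\lambda_1\ge\lambda_2\ge\cdots$ and $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $\Sigma_1$ and $\Sigma_2$, where $\Sigma_d=E[h_d(x)h_d(x)^*]$. Finite sequences are padded with zeros. Define

$$\rho(m):=\sum_{l\ge1}\max_{k\ge l}\min\Big\{\lambda_k\nu_l,\frac km\Big\}+\sum_{k\ge1}\max_{l\ge k}\min\Big\{\lambda_k\nu_l,\frac lm\Big\}. \tag{2}$$

**Theorem 5.1.** *There are constants $c,C>0$, depending only on $L$, such that for every shared-space similarity $G$, all distributions $\pi_d$ and all budgets,*

$$c\,\rho(m)\le\mathcal R(\mathcal C(G))\le C\Big(\rho(m)+\frac{\log n}{n}\Big).$$

*Masked alignment attains the upper bound.*

Further views enter by shrinking the two spectra, through the projection $I-P$.

**Corollary 5.2.** *Let $m\ge2$.*

*(a) We always have $\rho(m)\le4L^{4/3}m^{-1/3}$. For each $m$, some instance has $\rho(m)\ge m^{-1/3}/2$.*

*(b) If $\lambda_k\asymp k^{-\sigma}$ and $\nu_l\asymp l^{-\tau}$ with $1<\sigma\le\tau$, then*

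$$\rho(m)\asymp\begin{cases}m^{-(\sigma+\tau-1)/(\sigma+\tau+1)}&(\tau<\sigma+1),\\ m^{-\sigma/(\sigma+1)}\log m&(\tau=\sigma+1),\\ m^{-\sigma/(\sigma+1)}&(\tau>\sigma+1).\end{cases}$$

The within-view similarities need not be known exactly.

**Theorem 5.3.** *Let $G$ be a shared-space similarity. Let $h_1,h_2$ be any encoders that are fixed independently of the data and satisfy*

$$\|h_d(x)\|^2\le L,\qquad\big\|\langle h_d(\cdot),h_d(\cdot)\rangle-G_{dd}\big\|_{L^2(\pi_d\otimes\pi_d)}\le\delta.$$

*Then masked alignment with $G^0=0$ has risk at most $C(\rho(m)+\delta+\log n/n)$. Here $\rho$ is computed from the spectra of these encoders, and $C$ depends only on $L$.*

These three results are proved in Supplement B.

### 5.2 The rate for every allocation of links

We now count the within-view links as well. Let $\mathcal X_d=[0,1]^{p_d}$, and let $\pi_d$ have a density with values in $[1/L,L]$. Let $\mathcal G$ be the class of shared-space similarities such that

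$$\|G(\cdot,x')\|_{C^{s_d}(\mathcal X_d)}\le L\quad\text{for every }d\text{ and every }x'\text{ in any view}. \tag{3}$$

Here $C^s$, $s>0$, is the Hölder norm with derivatives up to order $\lceil s\rceil-1$. Put $\beta_d=s_d/p_d$, and define, with $N$ and $r$ real,

$$\Psi_1:=\sup_{1\le r\le N}\min\Big\{\frac{Nr}m,\ N^{-2\beta_1},\ r^{-2\beta_2},\ N^{-\beta_1}r^{-1-\beta_2},\ r^{-\beta_2}\max\Big(N^{-1-\beta_1},\sqrt{\frac N{m_{11}}}\Big)\Big\}. \tag{4}$$

Define $\Psi_2$ by exchanging the two views, and let

$$\Phi:=\Psi_1+\Psi_2+n_1^{-2\beta_1}+n_2^{-2\beta_2}.$$

**Theorem 5.4.** *For all node counts and all link budgets,*

$$c\,\Phi\le\mathcal R(\mathcal G)\le C\,\Phi\,\log^{\kappa}(e+1/\Phi),\qquad\kappa=4\max(1,\beta_1,\beta_2),$$

*where $c,C>0$ depend only on $L,s_1,s_2,p_1,p_2$. Multiscale pruning attains the upper bound.*

Formula (4) describes $N$ features of view 1 interacting with $r$ features of view 2. Its first entry is the cross-view noise, and the next three bound the size of the interaction. The last entry contains the two ways of escaping the within-view links: leaving $G_{11}$ unchanged, or changing it by less than its noise.

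**Corollary 5.5.** *Let $p_1=p_2=p$ and $s_1=s_2=s$ with $p>2s$. Fix $\gamma,\omega\ge0$, and let $\varepsilon\to0$ with*

$$m=\varepsilon^{-\gamma},\qquad m_{11}=m_{22}=\varepsilon^{-\omega},\qquad n\ge\varepsilon^{-p/s}.$$

*Then $\mathcal R(\mathcal G)\le\varepsilon^{2-o(1)}$ if and only if $\gamma\ge\gamma_*(\omega)$, where*

$$\gamma_*(\omega)=\begin{cases}2+\dfrac ps+\min\Big\{\dfrac p{p+s},\ \dfrac p{2s}\Big(4+\dfrac ps-\omega\Big)\Big\}&(\omega<4+p/s),\\[3mm] 2+\dfrac{4p}{p+2s}&(\omega\ge4+p/s).\end{cases}$$

The jump has a simple cause. A feature of amplitude $\varepsilon$ can change $G_{12}$ by $\varepsilon$ while changing $G_{11}$ by only $\varepsilon^2$. It can have $\varepsilon^{-p/s}$ free parameters, so finding it from its own view takes $\varepsilon^{-4-p/s}$ links. The curse of dimensionality is thus moved to the within-view links, which helps when those links are cheap.

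Without a shared space, there is no such transfer.

**Proposition 5.6.** *Over all symmetric functions satisfying (3), the minimax risk is at least $c\,m^{-2/(2+1/\beta_1+1/\beta_2)}$ for $m\ge1$, even if all the other blocks are known.*

The proofs are in Supplements C–E.

## 6 Conclusion

In a shared space with known within-view similarities, two spectra govern the cost of learning cross-view associations. For Hölder similarities, we have also found how many within-view links are needed to reach the dimension-free regime. Our estimators use $L$ and $\alpha^{(d,e)}$, and multiscale pruning also uses the smoothness. We have not removed the logarithm in Theorem 5.4, and we have not shown that joint training of neural networks by SGD attains these rates.

---

# Supplementary material

The symbols $\lesssim$ and $\asymp$ hide constants with the dependence stated in the result being proved. Unmarked norms of functions are population $L^2$ norms.

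## A Preliminary lemmas

### A.1 Proof of Lemma 3.1

Let $G'\in\mathcal C(G)$ have feature maps $f'_c$. For $d=1,2$, the assignment $f_c(x)\mapsto f'_c(x)$, $c\in\{d,3,\dots,D\}$, preserves inner products. It therefore extends to an isometry $U_d$ on the closed span, and by zero on its orthogonal complement. The maps $U_1$ and $U_2$ agree on the range of $P$, and $U_dh_d(x)$ is orthogonal to the image of that range. Hence $G'_{12}=G_R$ with $R=U_1^*U_2$.

Conversely, given a contraction $R$, take

$$f_1'=(Pf_1,h_1,0),\qquad f_2'=(Pf_2,Rh_2,(I-R^*R)^{1/2}h_2),\qquad f'_c=(f_c,0,0)\quad(c\ge3).\qquad\square$$

### A.2 A basic inequality

Let $m>0$, and condition on the data vectors. Let $W$ be the matrix of cross-view weights, and put $Z=(W-EW)/(\alpha\sqrt{n_1n_2})$. Its entries are independent and centered, with variance at most $e^L/m$. For a function $g$, write $\bar g=(g(x_i,x_{i'}))/\sqrt{n_1n_2}$, so that $\|\bar g\|_F=\|g\|_n$.

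**Lemma A.1.** *If $\ell(\hat g)\ge\ell(g^\circ)$ and $\Delta=\overline{\hat g-g^\circ}$, then*
$$\|\Delta\|_F^2\lesssim\|g^\circ-G_{12}\|_n^2+|\langle Z,\Delta\rangle|.$$

*Proof.* We have $\{\ell(g)-\ell(G_{12})\}/m=\langle Z,\bar g-\bar G_{12}\rangle-B(g)$. Here $B(g)$ is the average over node pairs of $\varphi(g)-\varphi(G_{12})-\varphi'(G_{12})(g-G_{12})$. Thus $B(\hat g)\le B(g^\circ)+\langle Z,\Delta\rangle$. Since $e^{-L}\le\varphi''\le e^L$, we have $B(g)\asymp\|g-G_{12}\|_n^2$. The triangle inequality finishes the proof. $\square$

### A.3 Tools for lower bounds

Summing the divergences of the Poisson variables in (1) gives

$$\mathrm{KL}(\mathbb P_G,\mathbb P_{G'})\le\frac{e^L}2\sum_{d\le e}m_{de}\|G_{de}-G'_{de}\|^2 \tag{5}$$

whenever $|G|,|G'|\le L$. If the right side is at most $1/2$, so is the total variation distance.

**Lemma A.2.** *Let $\Omega$ contain at least three quarters of $\{\pm1\}^T$. Suppose that a class contains $G^\xi$ for every $\xi\in\Omega$, where $G_{12}^\xi=G^0+\sum_{t=1}^T\xi_t\theta_t\chi_t$, the $\chi_t$ are orthonormal, and $\theta_t>0$. Suppose that members of $\Omega$ differing in one coordinate give laws within total variation $1/2$. Then the minimax risk is at least $\frac18\sum_t\theta_t^2$.*

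*Proof.* Let $\hat\xi_t$ be the sign of $\langle\hat G-G^0,\chi_t\rangle$. The loss is at least $\sum_t\theta_t^2\mathbf 1\{\hat\xi_t\ne\xi_t\}$. At least $2^{T-2}$ edges of the cube in direction $t$ lie in $\Omega$. On each of them, the two error probabilities sum to at least $1/2$. Average over $\Omega$. $\square$

A uniformly random $N\times r$ sign matrix $S$ satisfies

$$\mathbb P\big(\|S\|_{\rm op}>6\sqrt{N+r}\big)\le9^{N+r}e^{-9(N+r)/2}\le e^{-2(N+r)}. \tag{6}$$

This follows from Hoeffding's inequality on $1/4$-nets of the two unit spheres.

### A.4 Concentration

Let $w_t\sim\mathrm{Po}(\mu_t)$ be independent, and let $B_t$ be $N\times M$ matrices with $\|B_t\|_{\rm op}\le b$. Let $v$ bound the operator norms of $\sum\mu_tB_tB_t^\top$ and $\sum\mu_tB_t^\top B_t$. Then

$$\mathbb P\Big(\Big\|\sum_t(w_t-\mu_t)B_t\Big\|_{\rm op}>u\Big)\le(N+M)\exp\Big(-\frac{u^2/2}{v+bu/3}\Big). \tag{7}$$

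This is the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1), applied to Bernoulli sums converging to the $w_t$.

We also use its intrinsic-dimension form (Tropp, 2015, Theorem 7.7.1). Let $X_i$ be independent, centered and self-adjoint, with $\|X_i\|_{\rm op}\le b$ and $\sum EX_i^2\preceq V$. Put $v=\|V\|_{\rm op}$. For $u\ge\sqrt v+b/3$, the bound (7) holds for $\sum X_i$ with prefactor $8\operatorname{tr}V/v$. It extends to separable Hilbert spaces by finite-rank compression.

**Lemma A.3.** *Let $t=36L\log n/n$. With probability at least $1-2/n$, we have $\Sigma_d\preceq2\hat\Sigma_d+tI$ and $\hat\Sigma_d\preceq2\Sigma_d+tI$ for $d=1,2$.*

*Proof.* The claim is trivial if $t>L$. Otherwise let $B=(\Sigma_d+tI)^{-1/2}$ and $X_i=B(h_d(x_i)h_d(x_i)^*-\Sigma_d)B$. We may take $b=L/t$ and $V=(n_dL/t)(B\Sigma_dB+zz^*)$, where $z$ is any unit vector. Then $v\le2n_dL/t$ and $\operatorname{tr}V/v\le2L/t$. With $u=n_d/2$,

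$$\mathbb P\big(\|B(\hat\Sigma_d-\Sigma_d)B\|_{\rm op}>1/2\big)\le(16L/t)\,e^{-n_dt/(18L)}\le1/n.$$

Both inequalities hold on the complementary event. $\square$

## B Proofs for Section 5.1

### B.1 Upper bound in Theorem 5.1

We prove a more general bound. For any fixed inputs with $|G^0|\le L$ and $\|h_d(x)\|^2\le L$, and any contraction $R$,

$$E\|G_{\hat R}-G_{12}\|^2\lesssim\|G_R-G_{12}\|^2+\rho(m)+\frac{\log n}n. \tag{8}$$

By Lemma 3.1, this implies the upper bound.

**The mask.** Let $\hat\rho$ be (2) for the empirical spectra, and let $\hat\rho_l$ be the $l$-th term of its first sum. Put $R_{kl}=\langle\hat u_k,R\hat v_l\rangle$. Fix $l$, and consider the pairs $(k,l)$ with $k\ge l$.

- A pair in $\mathcal S$ has $k/m\le\hat\rho_l$. Hence there are at most $m\hat\rho_l$ such pairs.
- A pair outside $\mathcal S$ has $\hat\lambda_k\hat\nu_l\le\hat\rho_l$. Since $\sum_kR_{kl}^2\le1$, the terms $\hat\lambda_k\hat\nu_lR_{kl}^2$ of these pairs sum to at most $\hat\rho_l$.

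The pairs with $l>k$ are treated in the same way, row by row. Let $g^\circ$ be the function in step 3 with $c_{kl}=R_{kl}$. We obtain

$$|\mathcal S|\le m\hat\rho,\qquad\|g^\circ-G_R\|_n^2=\sum_{(k,l)\notin\mathcal S}\hat\lambda_k\hat\nu_lR_{kl}^2\le\hat\rho.$$

**Empirical error.** If $m=0$, then $\hat g=g^\circ$. Otherwise, the matrix $\Delta$ of Lemma A.1 lies in a space of dimension $|\mathcal S|$ determined by the data vectors. The projection of $Z$ onto this space has expected squared norm at most $e^L|\mathcal S|/m$. Step 4 projects onto a convex set containing $G_R$. In both cases, therefore,

$$E\big[\|G_{\hat R}-G_R\|_n^2\mid\{x_i\}\big]\le E\big[\|\hat g-G_R\|_n^2\mid\{x_i\}\big]\lesssim\hat\rho+\|G_R-G_{12}\|_n^2. \tag{9}$$

**New data vectors.** Work on the event of Lemma A.3, and let $T=\hat R-R$. Since $\|T\|_{\rm op}\le2$ and the operators $\Sigma_d,\hat\Sigma_d$ have trace at most $L$,

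$$\|G_{\hat R}-G_R\|^2=\operatorname{tr}(\Sigma_1T\Sigma_2T^*)\le4\operatorname{tr}(\hat\Sigma_1T\hat\Sigma_2T^*)+12Lt=4\|G_{\hat R}-G_R\|_n^2+12Lt.$$

Monotonicity of eigenvalues gives $\hat\lambda_k\hat\nu_l\le4\lambda_k\nu_l+2t\lambda_k+t\hat\nu_l$. Replace the indices in the last two terms by $\min(k,l)$ and sum as in (2). This gives $\hat\rho\le4\rho+6Lt$.

Off the event, the loss is at most $9L^2$. Finally, $E\|G_R-G_{12}\|_n^2=\|G_R-G_{12}\|^2$. Together with (9), these facts prove (8). $\square$

### B.2 Lower bound in Theorem 5.1

By symmetry, assume that the first sum in (2) is the larger one. Write its terms as $\rho_l=\min\{\lambda_{k_l}\nu_l,k_l/m\}$ with $k_l\ge l$. Keep finitely many $l$, all with $\rho_l>0$, such that $\sum\rho_l\ge\rho/4$.

For $j\ge0$, let $K_j$ be the set of retained $l$ with $2^j\le k_l<2^{j+1}$. Let $I_j$ be the set of integers in $(2^{j-1},2^j]$. The $I_j$ are disjoint, and so are the $K_j$. Moreover,

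$$2^{j-1}\le|I_j|\le2^j,\qquad|K_j|<2^{j+1}.$$

Let $\eta=e^{-L/2}/11$. For $(k,l)\in I_j\times K_j$ and signs $\xi_{kl}$, put

$$\theta_{kl}=\eta\sqrt{\rho_l/2^j},\qquad R_{kl}=\frac{\xi_{kl}\theta_{kl}}{\sqrt{\lambda_k\nu_l}}=\sqrt{\frac{\lambda_{2^j}}{\lambda_k}}\cdot\frac{\eta\,\xi_{kl}}{2^{j/2}}\cdot\sqrt{\frac{\rho_l}{\lambda_{2^j}\nu_l}}.$$

Set the other entries to zero. These are the entries of $R$ in eigenbases $(u_k)$ of $\Sigma_1$ and $(v_l)$ of $\Sigma_2$.

After permuting its columns, $R$ is block diagonal. The two outer factors above are row and column scalings, and both are at most one because $k\le2^j\le k_l$. By (6), we have $\|R\|_{\rm op}\le6\sqrt3\,\eta<1$, except for a fraction of the signs that is at most $\sum_je^{-2(|I_j|+1)}<1/4$. By Lemma 3.1, all the remaining signs give members of $\mathcal C(G)$.

We have $G_R=G^0+\sum\xi_{kl}\theta_{kl}\chi_{kl}$, where the functions $\chi_{kl}=\langle h_1,u_k\rangle\langle h_2,v_l\rangle/\sqrt{\lambda_k\nu_l}$ are orthonormal. Since $m\theta_{kl}^2\le2\eta^2$, flipping one sign has divergence at most $4e^L\eta^2<1/2$ by (5). Lemma A.2 gives

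$$\mathcal R(\mathcal C(G))\ge\frac18\sum\theta_{kl}^2\ge\frac{\eta^2}{16}\sum_l\rho_l\ge\frac{\eta^2\rho}{64}.\qquad\square$$

### B.3 Proof of Corollary 5.2

(a) Since $\lambda_k\le L/k$, we have $\rho_l\le\min\{\sqrt{L\nu_l/m},\,L\nu_l/l\}$. Use the first bound and the Cauchy–Schwarz inequality for $l\le T$, and the second bound for $l>T$. This gives $\sum\rho_l\le L\sqrt{T/m}+L^2/T$. Take $T=(L^2m)^{1/3}$, and treat the second sum in the same way.

For sharpness, let $D=2$, and let each feature vector be uniform on $T=\lceil m^{1/3}\rceil$ orthonormal vectors. Then $\rho\ge T\min(T^{-2},T/m)=1/T\ge m^{-1/3}/2$.

(b) Maximizing over $k$ gives $\rho_l\asymp m^{-1}(ml^{-\tau})^{1/(\sigma+1)}$ for $l\le m^{1/(\sigma+\tau+1)}$, and $\rho_l\asymp l^{-\sigma-\tau}$ for larger $l$. Summation gives the three cases. Since $\sigma<\tau+1$, the second sum in (2) always has the order of the first case, so it does not change the result. $\square$

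### B.4 Proof of Theorem 5.3

Define operators into $L^2(\pi_d)$ by $F_du=\langle f_d(\cdot),u\rangle$ and $H_du=\langle h_d(\cdot),u\rangle$. Their Hilbert–Schmidt norms are at most $\sqrt L$, and $F_dF_d^*\preceq H_dH_d^*+\delta I$.

Douglas's (1966) lemma states that $AA^*\preceq BB^*$ implies $A=BC$ for a contraction $C$. Taking $B=(H_d,\sqrt\delta I)$ gives $F_d=H_dU_d+\sqrt\delta V_d$ with contractions $U_d,V_d$. Hence

$$F_1F_2^*-H_1U_1U_2^*H_2^*=\sqrt\delta\,(V_1F_2^*+H_1U_1V_2^*).$$

The right side has Hilbert–Schmidt norm at most $2\sqrt{L\delta}$. Apply (8) with $R=U_1U_2^*$. $\square$

## C Lower bounds for Section 5.2

For integers $N$ and $r$, choose $N$ smooth bumps $\phi_i:\mathcal X_1\to[0,1]$ by rescaling and translating one fixed bump. We take their supports disjoint and of volume at most $1/N$, with

$$\|\phi_i\|^2\asymp1/N,\qquad\Big\|\sum_ic_i\phi_i\Big\|_{C^{s_1}}\lesssim N^{\beta_1}\max_i|c_i|.$$

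Choose $r$ bumps on $\mathcal X_2$ in the same way. Let $\zeta(x)\in\mathbb R^{N+r}$ list all the bumps, each extended by zero to the other views. Put $a=N^{-\beta_1}$ and $b=r^{-\beta_2}$. For an $N\times r$ sign matrix $S$ and a small constant $\eta>0$, define

$$G^S(x,x')=\eta\,\zeta(x)^\top\begin{pmatrix}A&\varepsilon S\\ \varepsilon S^\top&bI_r\end{pmatrix}\zeta(x'). \tag{10}$$

This kernel is PD if $A\succeq\varepsilon^2SS^\top/b$. It satisfies (3) if $\varepsilon\le\min(a,b)$ and all entries of $A$ are at most $72a$ in absolute value.

The products of bumps are orthogonal. Thus $G^S_{12}$ has the form in Lemma A.2, with $Nr$ coefficients $\theta_t^2\asymp\eta^2\varepsilon^2/(Nr)$. Whenever that lemma applies, the risk is $\gtrsim\varepsilon^2$.

**The term $\Psi_1$.** Rounding $N$ and $r$ down changes each entry of (4) by a bounded factor. So fix integers $1\le r\le N$, and let $\varepsilon^2$ be the minimum in (4). Then

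$$m\varepsilon^2\le Nr,\qquad\varepsilon\le\min(a,b),\qquad\varepsilon^2r/b\le a.$$

When one sign is flipped, the cross-view part of (5) is $\lesssim\eta^2$. The last entry of (4) leaves two cases.

- *Case $\varepsilon^2N/b\le a$.* Take $A=72aI_N$ and $\Omega=\{S:\|S\|_{\rm op}^2\le72N\}$. By (6), $\Omega$ contains more than three quarters of the cube, and $G^S\in\mathcal G$ on $\Omega$. The within-view blocks do not depend on $S$.
- *Case $m_{11}\varepsilon^4\le Nb^2$.* Take $A=\varepsilon^2SS^\top/b$, and let $\Omega$ be the whole cube. The entries of $A$ are bounded by $a$. One flip changes $2(N-1)$ of them by $2\varepsilon^2/b$ each. Its within-view contribution to (5) is $\lesssim\eta^2m_{11}\varepsilon^4/(Nb^2)\le\eta^2$.

In both cases Lemma A.2 applies for small $\eta$. Hence $\mathcal R(\mathcal G)\gtrsim\Psi_1$.

**The node term.** Take $r=1$, $N=\lceil2Ln_1\rceil$, $\varepsilon=a$ and $A=\varepsilon^2SS^\top$. Flipping $S_i$ changes the conditional law of the links only if some node lies in the support of $\phi_i$. This has probability at most $n_1L/N\le1/2$. Lemma A.2 gives $\mathcal R(\mathcal G)\gtrsim n_1^{-2\beta_1}$.

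Exchanging the views completes the lower bound in Theorem 5.4. $\square$

**Proof of Proposition 5.6.** Set both diagonal blocks in (10) to zero. Take $\varepsilon=m^{-1/(2+1/\beta_1+1/\beta_2)}$, $N=\lfloor\varepsilon^{-1/\beta_1}\rfloor$ and $r=\lfloor\varepsilon^{-1/\beta_2}\rfloor$. Then (3) holds and $m\varepsilon^2\le4Nr$. Lemma A.2 applies to the whole cube. $\square$

## D Upper bound in Theorem 5.4

Put $\varepsilon=\sqrt\Phi$ and $\Lambda=\log(1/\varepsilon)$. We may assume that $\varepsilon$ is below a small constant, since otherwise the zero estimator suffices. The final estimate is clipped to $[-L,L]$, and is set to zero if any step is undefined. Events of probability $O(\varepsilon^2)$ can therefore be ignored.

We describe the constructions for view 1. Primes on levels, spaces and projections denote their counterparts for view 2.

### D.1 Multiscale features

Let $N_j=2^{jp_1}$ and $a_j=N_j^{-\beta_1}$. Let $J$ be the largest $j$ with $N_j\le\varepsilon^{-1/\beta_1}/\Lambda^2$. Since $\varepsilon\ge n_1^{-\beta_1}$,

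$$J\lesssim\Lambda,\qquad\varepsilon\le a_J\lesssim\varepsilon\Lambda^{2\beta_1},\qquad n_1\ge N_J\Lambda^2.$$

Let $V_j$ be the space of functions that are polynomials of degree at most $\lceil s_1\rceil-1$ on each dyadic cell of side $2^{-j}$.

On each level-$J$ cell, take a polynomial basis that is orthonormal in $L^2(\pi_1)$. Products of two basis functions have supremum and variance $\lesssim N_J$. Apply the scalar Bernstein inequality to these $O(N_J)$ products. With probability at least $1-CN_Je^{-c\Lambda^2}\ge1-\varepsilon^2$,

$$\tfrac12\|h\|^2\le n_1^{-1}\sum_{d_i=1}h(x_i)^2\le\tfrac32\|h\|^2\qquad(h\in V_J). \tag{11}$$

From now on, condition on data vectors for which (11) holds in both views.

Let $P_j$ be least-squares fitting by $V_j$ at the nodes. We also regard it as an orthogonal projection of $\mathbb R^{n_1}$. Put $Q_j=P_j-P_{j-1}$, with $P_{-1}=0$. For $j\le J$,

$$(P_j)_{ii}\lesssim\frac{N_j}{n_1},\qquad\|P_jv\|_\infty\lesssim\|v\|_\infty,\qquad\|h-P_jh\|_\infty+\|Q_jh\|_\infty\lesssim a_j\|h\|_{C^{s_1}}. \tag{12}$$

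Here the supremum of a fitted function is over the whole cube.

To see (12), note that (11) gives $\sup_Ih^2\lesssim(N_j/n_1)\sum_{x_i\in I}h(x_i)^2$ for $h\in V_j$ and each level-$j$ cell $I$. This is the first bound. The fit is computed cell by cell, and each cell has $O(n_1/N_j)$ nodes, which gives the second. The third follows from the second by Taylor approximation.

### D.2 Within-view estimates

Factor the normalized node matrices jointly as $(G_{de}(x_i,x_{i'}))/\sqrt{n_dn_e}=F_dF_e^\top$. For view 1, put $H=(\exp G_{11}(x_i,x_{i'}))/n_1$ and $A_j=Q_jHQ_j$. The Schur product theorem gives

$$F_1F_1^\top\preceq H.$$

Thus the mean link matrix controls the features, and we never need to take its logarithm.

The sections of $\exp G_{11}$ have bounded $C^{s_1}$ norm. Apply the third bound in (12) to the columns of $H$, and then the second bound to the rows of $Q_jH$. For a constant $C_1$, chosen to work for both views,

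$$(A_j)_{ii}\le C_1a_j/n_1,\qquad\|Q_jF_1\|_F^2\le\operatorname{tr}A_j\le C_1a_j. \tag{13}$$

Suppose that $m_{11}>0$. Self-links are unobserved, so we fill the diagonal of the within-view link matrix with

$$w_{ii}:=\sum_{i'\ne i}\frac{(P_J)_{ii'}}{1-(P_J)_{ii}}\,w_{ii'}.$$

Since $(P_J)_{ii}\lesssim\Lambda^{-2}$, these coefficients are bounded by one. Let $\tilde H$ be the completed matrix divided by $\alpha^{(1,1)}n_1$. The bias $E\tilde H-H$ is diagonal. By (12), its entries are

$$\frac{(P_JH)_{ii}-H_{ii}}{1-(P_J)_{ii}}=O(a_J/n_1).$$

The coefficient of $w_{ii'}$ in the completed matrix is a symmetric matrix $E_{ii'}$ of bounded norm, supported on the rows and columns $i,i'$. Writing $e_i$ for the coordinate vectors, (12) gives

$$\|Q_jE_{ii'}Q_j\|_{\rm op}\lesssim\frac{N_j}{n_1},\qquad(Q_jE_{ii'}Q_j)^2\preceq\frac{CN_j}{n_1}\,Q_j(e_ie_i^\top+e_{i'}e_{i'}^\top)Q_j.$$

So (7) applies to $Q_j(\tilde H-E\tilde H)Q_j$ on the range of $Q_j$, with both $b$ and $v$ of order at most $N_j/m_{11}$.

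Define $\hat A_j$ to be nearest to $Q_j\tilde HQ_j$ in operator norm among the matrices

$$A\succeq0,\qquad A=Q_jAQ_j,\qquad\max_iA_{ii}\le C_1a_j/n_1.$$

The matrix $A_j$ is feasible by (13). Hence, with probability at least $1-\varepsilon^3$,

$$\|\hat A_j-A_j\|_{\rm op}\lesssim\Lambda\Big(\sqrt{\frac{N_j}{m_{11}}}+\frac{N_j}{m_{11}}\Big)+\frac{a_j}{N_j}. \tag{14}$$

We work on the event that (14) holds at all levels, in each view with a positive within-view budget.

### D.3 Pruning

Fix levels $j\le J$ and $k\le J'$. Write $N=N_j$, $M=2^{kp_2}$, $a=N^{-\beta_1}$ and $b=M^{-\beta_2}$, and put

$$q=ab/\varepsilon^2\ge1,\qquad r=\min(N,M,q),\qquad t=\varepsilon^2/b=a/q\le1.$$

- If $N>q$ and $\sqrt{N/m_{11}}<t$, let $\Pi$ be the spectral projection of $\hat A_j$ for the eigenvalues at least $t$, and put $U=q$.
- Otherwise, let $\Pi=Q_j$ and $U=N$.

In both cases $r\le U\le N$, and

$$\Pi_{ii}\lesssim U/n_1,\qquad\|(Q_j-\Pi)F_1\|_{\rm op}^2\lesssim\Lambda\varepsilon^2/b. \tag{15}$$

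In the second case, this is immediate from (12). In the first case, the diagonal bound follows from $\Pi\preceq\hat A_j/t$. The right side of (14) is then $O(\Lambda t)$, so

$$\|(Q_j-\Pi)F_1\|_{\rm op}^2\le\|(Q_j-\Pi)A_j(Q_j-\Pi)\|_{\rm op}\le t+O(\Lambda t).$$

Define $\Pi'$ and $U'$ symmetrically. All these quantities depend on the pair $(j,k)$. We have

$$Q_j\bar G_{12}Q'_k-\Pi\bar G_{12}\Pi'=(Q_j-\Pi)F_1(Q_k'F_2)^\top+\Pi F_1\big((Q'_k-\Pi')F_2\big)^\top.$$

Writing $\|\cdot\|_*$ for the nuclear norm, (13) and (15) yield

$$\|Q_j\bar G_{12}Q'_k-\Pi\bar G_{12}\Pi'\|_F^2\lesssim\Lambda\varepsilon^2,\qquad\|\Pi\bar G_{12}\Pi'\|_*\le C_1\sqrt{ab}. \tag{16}$$

We next show that few degrees of freedom remain:

$$r\max(U,U')/m\le\varepsilon^2. \tag{17}$$

Evaluate the five entries of (4) at the pair $(U,r)$.

- The second, third and fourth entries are at least $a^2$, $b^2$ and $ab/q$, respectively. All three are at least $\varepsilon^2$.
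- If $U\le q$, the fifth entry is at least $ab/q=\varepsilon^2$.
- If $U>q$, then $U=N$ and no pruning took place. Thus $\sqrt{N/m_{11}}\ge t$, and the fifth entry is at least $bt=\varepsilon^2$.

Since $\Psi_1<\varepsilon^2$, the first entry must satisfy $Ur/m<\varepsilon^2$. The same argument with $\Psi_2$ proves (17). In particular, $m>0$.

### D.4 Cross-view likelihood

By (11), a function in $V_J\otimes V'_{J'}$ is determined by its values at the node pairs. Let $\hat g$ maximize $\ell$ over the functions $g$ in this space with

$$\bar g=\sum_{j,k}\Theta_{jk},\qquad\Theta_{jk}=\Pi\,\Theta_{jk}\Pi',\qquad\|\Theta_{jk}\|_*\le C_1\sqrt{ab}.$$

There are $O(\Lambda^2)$ blocks, and they are mutually orthogonal. By (16), the function $g^\circ$ with blocks $\Pi\bar G_{12}\Pi'$ is feasible.

Let $g_J=(P_J\otimes P'_{J'})G_{12}$. Applying (12) in each variable gives

$$\|G_{12}-g_J\|_\infty^2\lesssim\varepsilon^2\Lambda^\kappa. \tag{18}$$

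Together with (16), this gives $\|g^\circ-G_{12}\|_n^2\lesssim\varepsilon^2\Lambda^\kappa$.

Given the data vectors, the projections are independent of the cross-view links. Apply (7) to $\Pi Z\Pi'$ on their ranges. By (15), both the coefficient norms and the variance parameter are $O(\max(U,U')/m)$. Using (17), with probability at least $1-\varepsilon^2$ we have

$$\|\Pi Z\Pi'\|_{\rm op}\lesssim\Lambda\varepsilon/\sqrt r\qquad\text{for all }(j,k).$$

Write $\Delta=\overline{\hat g-g^\circ}=\sum\Delta_{jk}$. If $r=q$, then $\|\Delta_{jk}\|_*\le2C_1\sqrt r\,\varepsilon$. Otherwise $r=\min(N,M)$, so $\Delta_{jk}$ has rank $O(r)$ and $\|\Delta_{jk}\|_*\lesssim\sqrt r\,\|\Delta_{jk}\|_F$. Duality of the operator and nuclear norms gives

$$|\langle Z,\Delta\rangle|\lesssim\Lambda\varepsilon\sum_{j,k}\big(\|\Delta_{jk}\|_F+\varepsilon\big)\lesssim\Lambda^2\varepsilon\|\Delta\|_F+\Lambda^3\varepsilon^2.$$

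Lemma A.1 now yields $\|\Delta\|_F^2\lesssim\varepsilon^2\Lambda^\kappa$, and hence $\|\hat g-g_J\|_n^2\lesssim\varepsilon^2\Lambda^\kappa$. By (11), the empirical and population norms are equivalent on $V_J\otimes V'_{J'}$. With (18), we conclude that $\|\hat g-G_{12}\|^2\lesssim\varepsilon^2\Lambda^\kappa$. $\square$

## E Proof of Corollary 5.5

Put $\beta=s/p<1/2$. Splitting the maximum in (4) gives $\Psi_1=\Psi_2=\max(\Psi^A,\Psi^B)$. Here $\Psi^A$ uses $N^{-1-\beta}$, and $\Psi^B$ uses $\sqrt{N/m_{11}}$.

For $\Psi^A$, we have $r^{-\beta}N^{-1-\beta}\le(Nr)^{-\beta-1/2}$. Equality holds at $N=r$, where this is the smallest of the last four entries. Balancing it against $Nr/m$ gives

$$\Psi^A=m^{-(1+2\beta)/(3+2\beta)}.$$

For $0<u\le1$, we have $\Psi^B\ge u^2$ if and only if some $1\le r\le N$ satisfy

$$Nr\ge mu^2,\qquad N\le u^{-1/\beta},\qquad N^\beta r^{1+\beta}\le u^{-2},\qquad m_{11}u^4r^{2\beta}\le N.$$

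These conditions are preserved when $(N,r)$ is replaced by $(u^{-1/\beta},\max(1,rNu^{1/\beta}))$. They are therefore solvable exactly when

$$\max\big(1,\,mu^{2+1/\beta}\big)\le\min\big(u^{-1/(1+\beta)},\,(m_{11}u^{4+1/\beta})^{-1/(2\beta)}\big).$$

Solving for $u$ gives

$$\Psi^B=\min\Big\{m^{-\frac2{2+1/\beta+1/(1+\beta)}},\ \ m_{11}^{-\frac2{4+1/\beta}},\ \ (m^{2\beta}m_{11})^{-\frac2{6+4\beta+1/\beta}}\Big\}.$$

Now substitute $m=\varepsilon^{-\gamma}$ and $m_{11}=\varepsilon^{-\omega}$. Then $\Psi^A\le\varepsilon^2$ if and only if $\gamma\ge2+4/(1+2\beta)$. Likewise, $\Psi^B\le\varepsilon^2$ if and only if $\omega\ge4+1/\beta$ or

$$\gamma\ge2+\frac1\beta+\min\Big\{\frac1{1+\beta},\ \frac{4+1/\beta-\omega}{2\beta}\Big\}.$$

For $\omega<4+1/\beta$, the last condition implies the one for $\Psi^A$, because $1/\beta>4/(1+2\beta)$. Both $\Psi^A$ and $\Psi^B$ are fixed powers of $\varepsilon$, and each node term is at most $\varepsilon^2$. Theorem 5.4 therefore gives the assertion. $\square$
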